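# Causal Softplus Negative Binomial INGARCH Models at Low Noise: Linear Moments up to Order Two, Spontaneous Seasonality at Order Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Softplus INGARCH models are used on the understanding that their moments are close to those given by the ARMA-type formulae of the linear model. The support for this has been numerical. We study the approximation for fixed coefficients with a causal autoregressive polynomial, as $N$, the smaller of the intercept and the negative binomial size parameter, grows. For orders at most two, the error in the mean, the variance and all autocorrelations is exponentially small in $N$. The same holds at any order under a frequency-domain condition. For the mean, the exponential order cannot be improved if the formulae predict a negative autocorrelation. At order three, under the usual stationarity condition, an explicit inequality is necessary and sufficient for the approximation to hold from all starting values. Finally, on an open set of causal third-order models the approximation fails even for the unique stationary solution. As $N\to\infty$, that solution locks onto a cycle of period three, and its autocorrelation at lag three tends to $+1$, although the linear formula can be arbitrarily close to $-1$.

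## 1. Introduction

Series of counts, such as disease notifications or hospital arrivals, are usually both overdispersed and serially dependent. The Integer-valued Generalized Autoregressive Conditional Heteroskedasticity (INGARCH) model of Ferland et al. (2006) and its negative binomial version (Zhu, 2011) describe these features with explicit moments of ARMA type. Their coefficients are nonnegative, which rules out negative values of the autocorrelation function (ACF).

Weiß et al. (2022) lifted the sign restriction by passing the linear predictor through the softplus function. Their case for this link, as against the logarithmic one, is that the linear moment formulae should remain approximately true. The formulae are then used to interpret coefficients, to identify orders and to start likelihood maximization. Andrews and Balakrishna (2025) established stationarity of the first-order negative binomial model and examined the approximation by simulation. They found good agreement in many designs, along with discrepancies that persist as the softplus tuning parameter tends to zero. They concluded that the approximation works when the stationarity conditions hold and negative autocorrelation is moderate.

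Other theoretical work has concentrated on stationarity, mixing and inference. Doukhan and Neumann (2019) gave general conditions for ergodicity. Lu and Zhu (2026) found the exact stationarity region of invertible first-order softplus models whose conditional variance is proportional to the mean. Costa et al. (2024a,b) studied recurrence of rectified Poisson autoregressions with two and three lags. To our knowledge, no theorem says when the linear moment formulae are correct, or how wrong they can be.

Without noise, the model becomes a feedback system of a kind long studied in control theory. Its stability can be certified by the multipliers of O'Shea and Younis (1967), Willems and Brockett (1968) and Zames and Falb (1968); see Vahedi Noori et al. (2024) for rectified networks. Heath et al. (2015) and Seiler and Carrasco (2020) showed that periodic orbits can coexist with linear stability in such systems. Zhang et al. (2020) derived obstructions to the existence of multipliers, and Kharitenko (2026) showed that the multiplier test is not necessary in general. These results are deterministic, and do not say which of several stable regimes carries the stationary law of a count process.

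In this paper, we fix coefficients whose autoregressive polynomial $1-\sum_i\phi_iz^i$ is causal, and let $N$, the minimum of the intercept and the size parameter, be large. We prove the following.

1. If $\max(p,q)\le2$, the error of the linear formulae is exponentially small in $N$, however strong the negative autocorrelation. The same is true at any order when a multiplier exists (Theorems 3.1, 4.1 and 4.2).
2. In these cases, if the formulae predict a negative autocorrelation, the relative error of the mean also has an exponential lower bound that does not depend on the tuning parameter (Theorem 3.2).
3. If $\max(p,q)=3$ and the usual stationarity condition holds, the formulae are valid from all starting values exactly when $\max(\phi_1,\phi_2)>\phi_3-1$ (Theorem 4.2).
4. On an open set of third-order models that satisfy the same stationarity condition, the stationary process itself becomes seasonal as $N\to\infty$. The error in the ACF can be arbitrarily close to $2$, the largest value possible (Theorem 5.1).

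## 2. A softplus INGARCH model and its linear moments

### 2.1. The model

For $0<c\le1$ let $sp(x)=c\ln(1+\exp(x/c))$, and for $c=0$ let $sp(x)=x^+=\max\{0,x\}$. Then

$$0\le sp(x)-x^+\le \exp(-|x|),\qquad sp(x)-x=sp(-x).\tag{2.1}$$

We call $m=\max(p,q)$ the *order* and set missing coefficients equal to zero.

**Definition 2.1.** Let $\alpha_0>0$, $n\in(0,\infty]$ and $\alpha_i,\beta_i\in\mathbb R$ for $1\le i\le m$. Let $\mathscr F_t$ be generated by $(X_j,\lambda_j)$, $j\le t$. In the *sp NB-INGARCH(p,q)* model, $X_t$ given $\mathscr F_{t-1}$ is negative binomial with mean $\lambda_t$ and variance $\lambda_t+\lambda_t^2/n$, where

$$\lambda_t=sp(\eta_t),\qquad \eta_t=\alpha_0+\sum_{i=1}^m\alpha_iX_{t-i}+\sum_{i=1}^m\beta_i\lambda_{t-i}.\tag{2.2}$$

The value $n=\infty$ gives the Poisson model. Solutions in which $\lambda_t$ is a function of the past counts, as in Andrews and Balakrishna (2025), are included.

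### 2.2. The linear moment formulae

Put $\phi_i=\alpha_i+\beta_i$, $\phi(z)=1-\sum_i\phi_iz^i$ and $\theta(z)=1-\sum_i\beta_iz^i$. **Throughout, $\phi$ is assumed causal**, that is, it has no zero with $|z|\le1$. In particular $\phi(1)>0$. Write $\theta(z)/\phi(z)=\sum_{k\ge0}\psi_kz^k$ and $g_h=\sum_{k\ge0}\psi_k\psi_{k+h}$. For $n>g_0-1$, the linear formulae are

$$\mu_L=\frac{\alpha_0}{\phi(1)},\qquad \sigma_L^2=\frac{\mu_L+\mu_L^2/n}{1-(g_0-1)/n},\qquad \gamma_L(h)=\sigma_L^2g_h,\qquad \rho_L(h)=\frac{g_h}{g_0}.\tag{2.3}$$

For $p=q=1$, these are the approximations of Andrews and Balakrishna (2025).

Let $e_t=X_t-\lambda_t$ and $r_t=sp(-\eta_t)\ge0$. With $B$ the backshift operator, (2.1) and (2.2) give

$$\phi(B)(X_t-\mu_L)=\theta(B)e_t+r_t.\tag{2.4}$$

The approximation consists in dropping $r_t$. Every stationary solution with a finite mean satisfies

$$E[X_t]-\mu_L=E[r_t]/\phi(1)\ge0.\tag{2.5}$$

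When $\lambda_t$ is of the order of $\alpha_0$, the squared conditional coefficient of variation of $X_t$ is of the order of $1/N$, where

$$N=\min(\alpha_0,n).$$

The coefficients $\alpha_i,\beta_i$, $i\ge1$, are held fixed. Constants may depend on them, but never on $\alpha_0$, $n$ or $c$. The constant $C$ may change from line to line.

### 2.3. The skeleton

Dividing (2.2) by $\alpha_0$ and suppressing the noise leads to the *skeleton*

$$\ell_t=\Big(1+\sum_{i=1}^m\phi_i\ell_{t-i}\Big)^+.\tag{2.6}$$

Let $F$ be the Lipschitz map of $[0,\infty)^m$ that sends $(\ell_{t-m},\dots,\ell_{t-1})$ to $(\ell_{t-m+1},\dots,\ell_t)$. It fixes $\mathbf l^*=(\ell^*,\dots,\ell^*)$, where $\ell^*=1/\phi(1)$. Near $\mathbf l^*$ it is affine and, by causality, a contraction in a suitable norm. For $\Lambda_t=(\lambda_{t-m+1},\dots,\lambda_t)/\alpha_0$, (2.1) yields

$$|\Lambda_t-F(\Lambda_{t-1})|\le\frac1{\alpha_0}\Big(1+\sum_{i=1}^m|\alpha_i|\,|e_{t-i}|\Big),\tag{2.7}$$

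where $|\cdot|$ is the Euclidean norm. Two conditions will be used.

**(E)** For some $T\ge1$, $\;|F^T(\mathbf l)-\mathbf l^*|\le\frac12|\mathbf l-\mathbf l^*|$ for all $\mathbf l\in[0,\infty)^m$.

**(S)** $\sum_i\phi_i^+<1$.

Condition (S) follows from the usual stationarity condition $\sum_{i\ge1}\alpha_i^++\sum_i\beta_i^+<1$.

**Definition 2.2.** The linear formulae are *globally valid* if for each $K>0$ there are $C,\kappa,N_0>0$ with the following property. Whenever $N\ge N_0$ and the model starts from fixed values $X_j,\lambda_j\in[0,K\alpha_0]$, $-m<j\le0$, we have for all $t\ge1$

$$\frac{|E[X_t]-\mu_L|}{\alpha_0}+\sup_{h\ge0}\frac{|\mathrm{Cov}(X_t,X_{t+h})-\gamma_L(h)|}{\alpha_0^2}\le C\{\exp(-\kappa N)+\exp(-\kappa t)\}.\tag{2.8}$$

In the next section, we relate this property to the skeleton.

## 3. Accuracy of the approximation

We write $\|\cdot\|_s$ for the $L^s$ norm, and $\gamma_X$ and $\rho_X$ for the autocovariance function and the ACF of a stationary solution.

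**Theorem 3.1.** *Suppose that (E) holds. Then the linear formulae are globally valid. Moreover, there are $C,\kappa,N_0>0$ such that, for $N\ge N_0$, a stationary solution exists, and every stationary solution has a finite variance and satisfies*

$$\Big|\frac{E[X_t]}{\mu_L}-1\Big|+\Big|\frac{\gamma_X(0)}{\gamma_L(0)}-1\Big|+\sup_{h\ge1}|\rho_X(h)-\rho_L(h)|\le C\exp(-\kappa N).\tag{3.1}$$

*Proof.* *Step 1: moments of order proportional to $N$.* Put $\omega=2^{-1/T}$ and

$$V(\mathbf l)=\sum_{j=0}^{T-1}\omega^{-j}|F^j(\mathbf l)-\mathbf l^*|.$$

This function is Lipschitz, vanishes at $\mathbf l^*$ and dominates $|\mathbf l-\mathbf l^*|$. By (E), $V\circ F\le\omega V$. Hence

$$V(\Lambda_t)\le\omega V(\Lambda_{t-1})+C|\Lambda_t-F(\Lambda_{t-1})|.$$

Start the model as in Definition 2.2. Let $4\le s\le N$, $\delta=\sqrt{s/N}$ and $d_t=\big\||\Lambda_t-\mathbf l^*|\big\|_s$. Lemma A.1(ii) of the Appendix gives $\|e_j\|_s\le4\delta\alpha_0(1+\ell^*+d_j)$ for $j\ge1$. Also $|e_j|\le K\alpha_0$ for $j\le0$, and $1/\alpha_0\le\delta$. Iterating and using (2.7), we get

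$$d_t\le C_1\Big\{(1+K)\omega^t+\delta+\delta\sum_{j=1}^{t-1}\omega^{t-j}d_j\Big\},$$

where $C_1$ does not depend on $K$ or $s$. Fix $\omega_1\in(\omega,1)$. If $C_1\delta\omega/(\omega_1-\omega)\le1/2$, induction on $t$ gives

$$d_t\le2C_1\{(1+K)\omega_1^t+\delta\}.\tag{3.2}$$

Since $\eta_t-\mu_L=\sum_i\phi_i(\lambda_{t-i}-\mu_L)+\sum_i\alpha_ie_{t-i}$, it follows that

$$\|\eta_t-\mu_L\|_s\le C_2\mu_L\{(1+K)\omega_1^t+\delta\},$$

with $C_2$ independent of $K$ and $s$. We now fix $\delta\in(0,1)$ so small that (3.2) holds and $C_2\delta\le1/8$. We take $s=\delta^2N$ and $N\ge4/\delta^2$.

*Step 2: the term $r_t$.* For $t\ge t_0(K)$ we have $\|\eta_t-\mu_L\|_s\le\mu_L/4$, so that $P(\eta_t<\mu_L/2)\le2^{-s}$. By (2.1), $r_t\le\exp(-\mu_L/2)$ when $\eta_t\ge\mu_L/2$, and $r_t\le1+|\eta_t-\mu_L|$ always. Hölder's inequality gives

$$\|r_t\|_2\le\exp(-\mu_L/2)+(1+\mu_L)2^{-s/4},\qquad t\ge t_0.$$

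For $t<t_0$ we have $\|r_t\|_2\le C\alpha_0$, where $C$ may now depend on $K$. Thus, for a sufficiently small $\kappa>0$ and all $t\ge1$,

$$\|r_t\|_2\le C\alpha_0\Delta_t,\qquad\Delta_t=\exp(-\kappa N)+\exp(-\kappa t).$$

We also take $\kappa$ so small that $\phi$ has no zero with $|z|\le\exp(\kappa)$.

*Step 3: the moments.* Define $R_t$ by

$$X_t=\mu_L+\sum_{k=0}^{t-1}\psi_ke_{t-k}+R_t.\tag{3.3}$$

By (2.4), $\phi(B)R_t=r_t$ for $t>m$, while $\|R_t\|_2\le C\alpha_0$ for $t\le m$. Since $\Delta_{t-k}\le\exp(\kappa k)\Delta_t$, we obtain $\|R_t\|_2\le C\alpha_0\Delta_t$. This proves the bound for the mean.

Put $\sigma_t^2=E[e_t^2]=E[\lambda_t]+E[\lambda_t^2]/n$, which is $O(\alpha_0^2)$. The $e_t$ are orthogonal, and $\lambda_t$ is given by (3.3) without the term $k=0$. Therefore

$$\sigma_t^2=\mu_L+\frac{\mu_L^2}n+\frac1n\sum_{k=1}^{t-1}\psi_k^2\sigma_{t-k}^2+O(\alpha_0^2\Delta_t).$$

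Subtracting the identity $\sigma_L^2=\mu_L+\mu_L^2/n+n^{-1}\sum_{k\ge1}\psi_k^2\sigma_L^2$ gives

$$|\sigma_t^2-\sigma_L^2|\le\frac1n\sum_{k=1}^{t-1}\psi_k^2|\sigma_{t-k}^2-\sigma_L^2|+C\alpha_0^2\Delta_t.$$

Once $n\ge2\sum_k\psi_k^2\exp(\kappa k)$, induction yields $|\sigma_t^2-\sigma_L^2|\le2C\alpha_0^2\Delta_t$. Uniformly in $h\ge0$, we conclude that

$$\mathrm{Cov}(X_t,X_{t+h})=\sum_{k=0}^{t-1}\psi_k\psi_{k+h}\sigma_{t-k}^2+O(\alpha_0^2\Delta_t)=\gamma_L(h)+O(\alpha_0^2\Delta_t).$$

This proves (2.8).

*Step 4: stationary solutions.* The last $m$ pairs $(X_j,\lambda_j)$ form a Feller Markov chain, whose laws are tight by Step 1. The Krylov–Bogolyubov theorem gives a stationary solution.

Take any stationary solution and any $A>0$. Condition on the state at time $0$, apply (3.2) to $\min\{A,|\Lambda_t-\mathbf l^*|^s\}$, and let $t\to\infty$. The reverse Fatou lemma bounds its expectation by $(2C_1\delta)^s$. Letting $A\to\infty$ shows that $d_t\le2C_1\delta$.

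Steps 2 and 3 now apply with $\Delta_t=\exp(-\kappa N)$, with sums extending to infinity, and with $R_t=\phi(B)^{-1}r_t$. Finally, $\gamma_L(0)\ge\mu_L+\mu_L^2/n\ge\alpha_0^2/(CN)$. The relative errors are therefore $O(N\exp(-\kappa N))$, and (3.1) follows on reducing $\kappa$. ∎

The next result shows that the exponential order is the true one. Its hypothesis on $\psi_k$ holds whenever some $\rho_L(h)$ is negative.

**Theorem 3.2.** *Suppose that (E) holds and that $\psi_k<0$ for some $k$. There are $\kappa',N_0>0$ such that, for $N\ge N_0$ and all $c\in[0,1]$, every stationary solution satisfies*

$$E[X_t]/\mu_L-1\ge\exp(-\kappa'N).$$

*Proof.* Let $Y=\sum_{j>k}\psi_je_{k-j}$, which is $\mathscr F_{-1}$-measurable. By the stationary form of (3.3),

$$0\le E[\lambda_k\mid\mathscr F_0]=\mu_L+\psi_ke_0+Y+E[R_k\mid\mathscr F_0].\tag{3.4}$$

By the preceding proof, $\|e_t\|_2$ and $\|R_t\|_2$ are $o(\alpha_0)$. So the event $A=\{Y\le\mu_L,\ \mu_L/2\le\lambda_0\le2\mu_L\}\in\mathscr F_{-1}$ has probability at least $1/2$ for large $N$.

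Let $A'=\{X_0\ge\lambda_0+3\mu_L/|\psi_k|\}$. On $A$, if the conditional mean of $X_0$ were raised by $4\mu_L/|\psi_k|$, Chebyshev's inequality would give $A'$ a conditional probability of at least $1/2$ for large $N$. By Lemma A.1(iii) and (iv), $P(A'\mid\mathscr F_{-1})\ge\frac14\exp(-CN)$ on $A$.

On $A\cap A'$, (3.4) forces $E[R_k\mid\mathscr F_0]\ge\mu_L$. Hence

$$\tfrac18\mu_L\exp(-CN)\le E|R_k|\le C'E[r_0],$$

and (2.5) completes the proof. ∎

**Remark 3.1.** In the setting of Theorem 3.2, with $n\ge N_0$ fixed, neither $c\to0$ nor $\alpha_0\to\infty$ removes the error. This is the kind of persistent discrepancy that Andrews and Balakrishna (2025) saw in simulations.

**Theorem 3.3.** *Under (S), the following are equivalent:*

*(a) the linear formulae are globally valid;*

*(b) every orbit of (2.6) converges to $\ell^*$;*

*(c) condition (E) holds.*

*Proof.* Theorem 3.1 gives (c) ⇒ (a).

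Given an orbit of (2.6), start the model from $X_j=\lambda_j=\lfloor\alpha_0\ell_j\rfloor$, $-m<j\le0$. By (2.7), Lemma A.1(ii) and induction on $t$, $\lambda_t/\alpha_0\to\ell_t$ in $L^2$ as $N\to\infty$. Thus (2.8) implies $|\ell_t-\ell^*|\le C\exp(-\kappa t)$, and (a) ⇒ (b).

Assume (b). By (S) and the inequality $\ell_t\le1+\sum_i\phi_i^+\ell_{t-i}$, there are $C$ and $\omega<1$ with

$$|F^t(\mathbf l)-\mathbf l^*|\le C\omega^t|\mathbf l-\mathbf l^*|+C.$$

So the inequality in (E) holds for all large $T$ on the set $|\mathbf l-\mathbf l^*|\ge4C$. By compactness, all points with $|\mathbf l-\mathbf l^*|\le4C$ have entered, by a common time $T_0$, an open invariant neighbourhood of $\mathbf l^*$ on which $F$ contracts. Since $F^{T_0}$ is Lipschitz and fixes $\mathbf l^*$, the inequality holds for these points too when $T$ is large. ∎

We next turn (E) into conditions that can be read off the coefficients.

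## 4. Conditions on the coefficients

### 4.1. A frequency-domain criterion

**(M)** There are numbers $\tau_k\ge0$, $k\in\mathbb Z$, finitely many of them nonzero, such that

$$M(z)=\tau_0+\sum_{k\ne0}\tau_k(1-z^k)\quad\text{satisfies}\quad\mathrm{Re}\,\frac{M(z)}{\phi(z)}>0\ \text{ for }|z|=1.$$

The function $M$ is an O'Shea–Zames–Falb multiplier. The proof below adapts the classical multiplier argument to (2.6).

**Theorem 4.1.** *Condition (M) implies (E), and hence all conclusions of Theorem 3.1.*

*Proof.* Let $\mathcal D$ be the set of initial vectors whose orbit converges to $\ell^*$. By local stability, it is nonempty and relatively open in $[0,\infty)^m$.

Take $\mathbf l\in\mathcal D$. For $t\ge1$ put $y_t=\ell_t-\ell^*$ and $\tilde r_t=\ell_t-1-\sum_i\phi_i\ell_{t-i}\ge0$. Only finitely many $\tilde r_t$ are nonzero. Let $y_t^0$, $t\ge1$, solve $\phi(B)y_t^0=0$ with initial vector $\mathbf l-\mathbf l^*$. Extend all three sequences by zero to $t\le0$. Then $y=y^0+\phi(B)^{-1}\tilde r$ in $\ell^2(\mathbb Z)$.

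If $\tilde r_t>0$, then $y_t=-\ell^*$, which is negative and is the minimum of the sequence $y$. Hence $\langle\tilde r,M(B)y\rangle\le0$. With $\kappa_0=\min_{|z|=1}\mathrm{Re}(M/\phi)>0$, Parseval's identity gives

$$\kappa_0\|\tilde r\|^2\le\langle\tilde r,M(B)\phi(B)^{-1}\tilde r\rangle\le-\langle\tilde r,M(B)y^0\rangle\le C\|\tilde r\|\,|\mathbf l-\mathbf l^*|.$$

So there is $C_3>1$, independent of $\mathbf l\in\mathcal D$, with

$$W(\mathbf l):=\sum_{t\ge0}|F^t(\mathbf l)-\mathbf l^*|^2\le C_3|\mathbf l-\mathbf l^*|^2.$$

By Fatou's lemma, this bound passes to limit points of $\mathcal D$, whose orbits therefore converge. Thus $\mathcal D$ is also closed, and $\mathcal D=[0,\infty)^m$. Finally,

$$W(F(\mathbf l))=W(\mathbf l)-|\mathbf l-\mathbf l^*|^2\le(1-1/C_3)W(\mathbf l).$$

Hence $|F^t(\mathbf l)-\mathbf l^*|^2\le C_3(1-1/C_3)^t|\mathbf l-\mathbf l^*|^2$, which gives (E). ∎

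**Remark 4.1.** To verify (M), it is enough to find $M$ of the stated form with $\mathrm{Re}(M\bar\phi)>0$ on the unit circle except at $z=1$. Indeed, $\mathrm{Re}\,\phi>0$ near $z=1$, so a small increase of $\tau_0$ gives (M).

**Example 4.1.** Condition (M) holds at every order in the following cases.

(i) $\sum_i|\phi_i|<1$. Take $M=1$.

(ii) $\phi_i=-a_i$ with $1>a_1\ge\dots\ge a_m\ge0$. Take $M=1-z^{-1}$. With $a_0=1$ and $a_{m+1}=0$, we have $\mathrm{Re}(M\bar\phi)=\sum_{j=1}^{m+1}(a_{j-1}-a_j)(1-\mathrm{Re}\,z^j)$.

(iii) $\phi(z)=(1-az)(1-a'z^S)$ with $|a|,|a'|<1$ and $\max(a,a')\ge0$, a multiplicative seasonal polynomial. Take $M=1-az$ if $a\ge0$, and $M=1-a'z^S$ otherwise.

### 4.2. Models of order at most three

**Theorem 4.2.** *Let $\phi$ be causal.*

*(i) If $m\le2$, then (M) holds. So the linear formulae are globally valid and (3.1) holds.*

*(ii) If $m=3$ and (S) holds, then the linear formulae are globally valid if and only if*

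$$\max(\phi_1,\phi_2)>\phi_3-1.\tag{4.1}$$

*In that case (M) and (3.1) hold as well.*

*Proof.* We treat both parts together, with $\phi_3=0$ in (i). Put

$$a=-\phi_3,\qquad u=1+\phi_1-\phi_3,\qquad v=1+\phi_2-\phi_3.$$

Then (4.1) says that $\max(u,v)>0$. The Schur–Cohn conditions for a causal cubic (Jury, 1964) include $|\phi_3|<1$, $\phi(-1)>0$ and $|\phi_2+\phi_1\phi_3|<1-\phi_3^2$. With $y_0=(u-v)/(1-a)$, they imply

$$|a|<1,\qquad1+y_0>0,\qquad v-ay_0=\frac{v-au}{1-a}>0.\tag{4.2}$$

If $u,v\le0$, put $x=1/(1-\phi_3)$. Then $1+\phi_1x=ux\le0$ and $1+\phi_2x=vx\le0$. So $x,0,0,x,0,0,\dots$ is an orbit of (2.6), and global validity fails by Theorem 3.3.

Now let $\max(u,v)>0$. For $|z|=1$ put $y=1+2\,\mathrm{Re}\,z\in[-1,3]$. Then

$$1-\mathrm{Re}\,z^2=(1-\mathrm{Re}\,z)(1+y),\qquad1-\mathrm{Re}\,z^3=(1-\mathrm{Re}\,z)y^2.$$

Expanding gives $\mathrm{Re}\{(1-z^k)\overline{\phi(z)}\}=(1-\mathrm{Re}\,z)f_k(y)$ for $k=1,2,3$, where

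$$f_1(y)=u+(v-1)y-ay^2,\qquad f_2(y)=(1+y)(v-ay),\qquad f_3(y)=(1-a)y(y-y_0).$$

The set $J=\{y\in\mathbb R:f_3(y)\le0\}$ is the closed interval with endpoints $0$ and $y_0$. By (4.2), $f_1(y_0)=f_2(y_0)>0$. We claim that $f_1$ or $f_2$ is positive on $J$.

If $v>0$, both factors of $f_2$ are positive at $0$ and at $y_0$, so $f_2>0$ on $J$. This case does not use (S). It covers (i), because $a=0$ and (4.2) give $v>0$.

If $v\le0<u$, then $au<v$ forces $\phi_3>0$ and $0<y_0<u$. By (S), $\phi_1+\phi_3<1$, so $u<2(1-\phi_3)$. On $J$ we therefore have

$$f_1'(y)=v-1+2\phi_3y<-1+4\phi_3(1-\phi_3)\le0.$$

Hence $f_1\ge f_1(y_0)>0$ on $J$, and the claim follows.

Choose $k\in\{1,2\}$ and $\zeta>0$ with $f_k>\zeta$ on $J$. We show that $f_k+\tau f_3>0$ on $[-1,3]$ for some $\tau>0$. If $y_0=0$, any large $\tau$ works. Otherwise, let $g$ be the affine function with

$$g(0)=\sqrt{f_k(0)-\zeta},\qquad g(y_0)=-\sqrt{f_k(y_0)-\zeta}.$$

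The polynomial $g^2+\zeta-f_k$ has degree at most two and vanishes at $0$ and $y_0$, so it equals $\tau f_3$ for some real $\tau$. At the zero of $g$, both it and $f_3$ are negative, so $\tau>0$. Thus $f_k+\tau f_3=g^2+\zeta>0$.

Remark 4.1, applied to $M=(1-z^k)+\tau(1-z^3)$, gives (M). Theorem 4.1 completes the proof. ∎

**Remark 4.2.** Condition (4.1) fails exactly when $|\arg\phi(\exp(2\pi i/3))|\ge2\pi/3$. That no multiplier can then exist is a case of the phase limitation of Zhang et al. (2020). Theorem 4.2 shows that, for causal cubics satisfying (S), this one frequency is the only obstruction. For example, (4.1) fails for $\phi(z)=(1+bz)^3$ when $2/3\le b<1$.

A cycle of the skeleton might still be irrelevant in the long run, since the noise could drive the process to the stable equilibrium. In the following section, we show that the opposite can happen.

## 5. Spontaneous seasonality at order three

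### 5.1. Reaching the cycle

Let $b=1-\varepsilon$ and $\phi(z)=(1+bz)^3$. The skeleton is

$$\ell_t=(1-3b\ell_{t-1}-3b^2\ell_{t-2}-b^3\ell_{t-3})^+.\tag{5.1}$$

For small $\varepsilon$ it has the cycle $x^*,0,0,\dots$ with $x^*=1/(1+b^3)$. The next lemma shows that this cycle can be reached from every state by one change of size $O(\varepsilon)$. The proof compares the stretching of segments with their fragmentation, in the manner of the growth lemmas for billiards (Chernov and Markarian, 2006).

**Lemma 5.1.** *Let $\varepsilon>0$ be sufficiently small. For all $\ell_{-1},\ell_0\ge0$, every interval $I\subset[0,1]$ of length $300\varepsilon$ contains an $x$ for which the orbit of (5.1) starting from $(\ell_{-1},\ell_0,x)$ converges to the cycle.*

*Proof.* *Step 1: a trap.* Put $x_-=1/(3b^2)$, $x_+=(1-x_-)/b^3$ and $H=[x_-,x_+]$. For small $\varepsilon$, $H$ is close to $[1/3,2/3]$ and contains $x^*$. If $x_-\le\ell_t\le1$, then

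$$\ell_{t+1}=\ell_{t+2}=0,\qquad\ell_{t+3}=1-b^3\ell_t.\tag{5.2}$$

The decreasing contraction $x\mapsto1-b^3x$ fixes $x^*$ and sends $x_+$ to $x_-$, so it maps $H$ into itself. Hence every orbit that visits $H$ converges to the cycle.

Call a triple $(\ell_{-1},\ell_0,\ell_1)$ *bad* if $\ell_t\notin H$ for all $t\ge1$. Call a number *low* if it is below $x_-$, and *high* if it is above $x_+$. By continuity, on a connected set of bad triples each $\ell_t$, $t\ge1$, is either low throughout or high throughout.

A *segment* is a family of nonnegative triples $(\ell_{-1}(x),\ell_0,x)$, with $x$ in an interval $I\subset[0,1]$, where $\ell_0$ is constant and $\ell_{-1}$ is affine with slope in $[-1/(2b^2),0]$. Its length is $|I|$. Let $L_1$ be the supremum of the lengths of segments of bad triples. Let $L_2$ be the same supremum over segments of the form $(0,0,x)$. Both lie in $[0,1]$, an empty supremum being $0$. It suffices to prove that $L_1<300\varepsilon$.

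*Step 2: cutting a segment.* Take a segment of bad triples, and let $k(x)$ be the least $k\ge1$ with $\ell_{k+1}=0$, or $\infty$ if there is none. Put

$$I_k'=\{x:k(x)=k,\ \ell_{k+2}>0\},\qquad I_k''=\{x:k(x)=k,\ \ell_{k+2}=0\}.$$

These sets, and the sets $\{x:k(x)\ge k\}$, are cut out by successive affine inequalities, so they are intervals.

On $\{x:k(x)\ge j\}$, write the slope of $\ell_j$ as $(-b)^{j-1}w_j$. Then $w_1=1$, $w_0=0$, $w_{-1}\in[-1/2,0]$, and $w_j=3w_{j-1}-3w_{j-2}+w_{j-3}$. With $D=1+w_{-1}\in[1/2,1]$, this gives for $j\ge1$

$$w_j=j+D\frac{j(j-1)}2\ge\frac{j(j+3)}4,\qquad3w_j-w_{j-1}=2j+1+D(j^2-1)\ge\frac{j^2+4j+1}2.\tag{5.3}$$

On $I_k'$ we have $\ell_{k+2}=1-3b^2\ell_k-b^3\ell_{k-1}$, with slope $-(-b)^{k+1}(3w_k-w_{k-1})$. Since $0\le w_{k-1}\le w_k$,

$$\frac{d\ell_k}{d\ell_{k+2}}=-\frac{w_k}{b^2(3w_k-w_{k-1})}\in\Big[-\frac1{2b^2},0\Big].$$

So the triples $(\ell_k,0,\ell_{k+2})$ again form a segment of bad triples. On $I_k''$, the triples $(0,0,1-b^3\ell_k)$ do so. Consequently,

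$$|I_k'|\le\frac{L_1}{b^{k+1}(3w_k-w_{k-1})},\qquad|I_k''|\le\frac{L_2}{b^{k+2}w_k}.\tag{5.4}$$

*Step 3: a bound for $L_2$.* Consider a segment of bad triples $(0,0,x)$. If $x$ is high, (5.2) turns it into one with low $x$, and multiplies its length by $b^3$.

Suppose that $x$ is low. The part with $x>1/3$ has length at most $x_--1/3\le\varepsilon$. For $x\le1/3$,

$$\ell_2=1-3bx>0,\qquad\ell_3=(1-3b+6b^2x)^+=0,$$

so $k(x)=2$. Here $D=1$, $w_2=3$ and $3w_2-w_1=8$. By (5.4),

$$L_2\le b^{-3}\Big(\frac{L_1}{8b^3}+\frac{L_2}{3b^4}+\varepsilon\Big).$$

For small $\varepsilon$, this implies

$$L_2\le L_1/4+2\varepsilon.\tag{5.5}$$

*Step 4: a bound for $L_1$.* Return to a general segment of bad triples. Let $k_0=\lceil\varepsilon^{-1/2}\rceil$. For small $\varepsilon$ we have $b^{-k_0-2}\le1.01$. Since $\ell_{k_0+1}\in[0,1]$, the interval $\{x:k(x)>k_0\}$ has length at most $1/(b^{k_0}w_{k_0+1})\le5\varepsilon$. To sum the other pieces, we use

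$$\sum_{j\ge1}\frac2{j^2+4j+1}\le\frac26+\frac2{13}+\frac2{22}+\frac2{33}+\sum_{j\ge5}\frac2{j(j+4)}<0.96.\tag{5.6}$$

If all the $I_j''$ are empty, (5.3), (5.4) and (5.6) give $|I|\le1.01\times0.96\,L_1+5\varepsilon$.

Otherwise, let $k$ be the least index with $I_k''\ne\emptyset$, and choose a point of $I_k''$.

- If $\ell_k$ is high at this point, it is high on all of $I$. Then $k(x)\le k$ on $I$, by (5.2).
- If $\ell_k$ is low at this point, then $\ell_{k+3}=1-b^3\ell_k>x_-$ there. So $\ell_{k+3}$ is high on all of $I$. Then $k(x)\le k+3$ on $I$, and $I_{k+1}''=I_{k+2}''=\emptyset$.

In either case, only $I_1',\dots,I_{k+3}'$, $I_k''$ and $I_{k+3}''$ can be nonempty. Therefore

$$|I|\le1.01\Big\{\sum_{j=1}^{k+3}\frac{2L_1}{j^2+4j+1}+\frac{4L_2}{k(k+3)}+\frac{4L_2}{(k+3)(k+6)}\Big\}+5\varepsilon.$$

By (5.5), the two terms in $L_2$ add up to

$$\frac{8L_2}{k(k+6)}\le\frac{2L_1}{k+6}+3\varepsilon=\sum_{j\ge k+4}\frac{2L_1}{(j+2)(j+3)}+3\varepsilon\le\sum_{j\ge k+4}\frac{2L_1}{j^2+4j+1}+3\varepsilon.$$

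Thus (5.6) applies again. Taking the supremum over all segments of bad triples, we get

$$L_1\le1.01(0.96L_1+3\varepsilon)+5\varepsilon,$$

and so $L_1<300\varepsilon$. ∎

### 5.2. The stationary process

**Theorem 5.1.** *For every $\zeta>0$ there is an open set $\mathcal O\subset(-\infty,0)^3$, containing $(-3b,-3b^2,-b^3)$ for all $b<1$ close enough to $1$, with the following properties. For $(\alpha_1,\alpha_2,\alpha_3)\in\mathcal O$, the sp NB-INGARCH(3,0) model has a causal polynomial $\phi$, satisfies (S), and has*

$$\rho_L(3)<-1+\zeta.$$

*It has a unique stationary law for every $(\alpha_0,n,c)$. Under this law, as $N\to\infty$ and uniformly in $c\in[0,1]$,*

$$\frac{E[X_t]}{\alpha_0}\to\frac1{3(1-\alpha_3)},\qquad\frac{\gamma_X(0)}{\alpha_0^2}\to\frac2{9(1-\alpha_3)^2},\qquad\rho_X(h)\to\begin{cases}1,&3\mid h,\\-1/2,&3\nmid h.\end{cases}$$

*Proof.* As in Freidlin and Wentzell (2012), we compare the exponential costs of entering and leaving a neighbourhood of the cycle. We show that entering costs at most a multiple of $\varepsilon^2N$, whereas leaving costs at least a multiple of $\varepsilon N$.

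Write $a_i=-\alpha_i$, $\mathbf a=(a_1,a_2,a_3)$ and $\mathbf a^0=(3b,3b^2,b^3)$. As $b\to1$, the normalized spectral density proportional to $|1+bz|^{-6}$ concentrates at $z=-1$, so $\rho_L(3)\to-1$ at $\mathbf a^0$. Put $c_1=1/360000$ and $c_2=400\times300^2$. Fix any $\varepsilon$ so small that Lemma 5.1 applies, $300\varepsilon\le1/20$, $c_2\varepsilon<c_1$, and the following hold at $\mathbf a=\mathbf a^0$:

$$\rho_L(3)<-1+\zeta,\qquad a_1,a_2>2.9,\qquad1-a_3^2>\varepsilon,\qquad|x^*-\tfrac12|<0.01.$$

Here $x^*=1/(1+a_3)$. These inequalities and causality persist for $\mathbf a$ near $\mathbf a^0$. The neighbourhood will be reduced once more in Step 2. The set $\mathcal O$ is the union of the resulting neighbourhoods over $\varepsilon$, with signs reversed.

The vectors $Z_t=(X_{t-2},X_{t-1},X_t)/\alpha_0$ form a Markov chain. Since $\lambda_t\le\alpha_0+1$, three consecutive zeros have a probability bounded below from every state. The stationary law therefore exists and is unique, by Doeblin's theorem. By (2.1),

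$$E\big[\,|Z_t-F(Z_{t-1})|^2\mid\mathscr F_{t-1}\big]\le C/N,\qquad N\ge1.\tag{5.7}$$

Let $U$ be the closed set of $z\in[0,\infty)^3$ for which some coordinate lies in $[0.45,0.55]$ and all later coordinates are zero.

*Step 1: leaving $U$.* Choose $T_1$ with $a_3^{\lfloor T_1/3\rfloor}\le1/6$. We claim that

$$P(Z_T\notin U\mid Z_0=z)\le3T\exp(-c_1\varepsilon N)\qquad\text{for }z\in U,\ T\ge T_1,\ N\ge200T.\tag{5.8}$$

Let $\sigma\in\{-2,-1,0\}$ be the time of the distinguished coordinate of $z$. Put

$$x_j=\frac{X_{\sigma+3j}}{\alpha_0},\qquad\xi_j=\frac{e_{\sigma+3j}}{\alpha_0},\qquad S_j=\sum_{i=1}^j(-a_3)^{j-i}\xi_i.$$

As $\lambda_t+\alpha_0\le3\alpha_0$, Lemma A.1(i) and successive conditioning give

$$E\exp(vS_j)\le\exp\{36v^2/(N\varepsilon)\},\qquad|v|\le N/12.$$

With $v=\pm0.02N\varepsilon/72$, we obtain $P(|S_j|>0.02)\le2\exp(-c_1\varepsilon N)$. Also, by (2.1),

$$P(\eta_t\le-0.16\alpha_0,\ X_t\ne0)\le\exp(-0.16N).$$

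The union of these exceptional events up to time $T$ has probability at most the right side of (5.8). Suppose that none of them occurs.

If $x_j\in[0.4,0.6]$, the next two linear predictors are at most $-0.16\alpha_0$, so the next two counts vanish. For times up to $0$, they vanish by the definition of $U$. It follows that

$$|x_{j+1}-x^*+a_3(x_j-x^*)-\xi_{j+1}|\le1/N.$$

By induction, $|x_j-x^*|\le0.06a_3^j+0.02+j/N$ whenever $\sigma+3j\le T$, and this bound keeps $x_j$ in $[0.4,0.6]$. For the last such $j$, it gives $|x_j-1/2|<0.05$. Hence $Z_T\in U$, which proves (5.8).

*Step 2: entering $U$.* Let $z\in[0,2]^3$ and run (5.1) from $z$. There is $t_1\in\{1,2,3,4\}$ with $\ell_{t_1}\ge1/8$, because $\ell_1,\ell_2,\ell_3<1/8$ implies $\ell_4>1/8$. By Lemma 5.1, lowering $\ell_{t_1}$ by a suitable $d\in[0,300\varepsilon]$ produces an orbit that converges to the cycle. This modified orbit has $|\ell_{t_2}-1/2|<0.01$ at some time $t_2>t_1$.

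By continuity, the same $t_1,d,t_2$ serve for all starting points and coefficients near $(z,\mathbf a^0)$, with $1/8$ replaced by $1/9$ and $0.01$ by $0.02$. Take a finite subcover of $[0,2]^3$. We obtain a neighbourhood of $\mathbf a^0$, and finitely many triples $(t_1,d,t_2)$, one of which serves for each starting point. Let $T_2$ be the largest $t_2$, and fix $\mathbf a$ in this neighbourhood.

Let $P_z$ be the law of the chain started at $z$. Let $Q_z$ be the law obtained by lowering the conditional mean of $X_{t_1}$ by $d\alpha_0$ whenever $\lambda_{t_1}\ge\alpha_0/10$, with all other transitions unchanged. By Lemma A.1(iii),

$$KL(Q_z\|P_z)\le200d^2N.$$

Under $Q_z$, the conditional variances of the $X_t/\alpha_0$ are still $O(1/N)$. As $F$ is Lipschitz, the chain up to time $t_2$ converges in probability to the modified orbit, uniformly in $z$. So $Q_z(Z_{t_2}\in U)\ge1/2$ for large $N$. Lemma A.1(iv) then gives

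$$P_z(Z_{t_2}\in U)\ge\tfrac14\exp(-c_2\varepsilon^2N).$$

Put $T=T_1+T_2$. By (5.8) and the Markov property, for large $N$,

$$P_z(Z_T\in U)\ge\tfrac18\exp(-c_2\varepsilon^2N)\qquad\text{for all states }z\in[0,2]^3.\tag{5.9}$$

*Step 3: the stationary law.* Under stationarity,

$$P(Z_0\notin U,\ Z_T\in U)=P(Z_0\in U,\ Z_T\notin U).$$

Combining this with (5.8) and (5.9), we find

$$P(Z_0\in[0,2]^3\setminus U)\le24T\exp\{-(c_1-c_2\varepsilon)\varepsilon N\}\to0.$$

By Chebyshev's inequality, $P(Z_0\notin[0,2]^3)\to0$ as well.

Take any sequence of $(\alpha_0,n,c)$ with $N\to\infty$. The laws of $Z_0$ are tight, and every weak limit is carried by $U$. By (5.7), every such limit is invariant under $F$. All skeleton orbits starting in $U$ converge to the cycle $x^*,0,0,\dots$, by the recursion of Step 1 without noise. So the limit is the uniform law on the three states of the cycle.

By (5.7) again, the finite-dimensional laws of $X_t/\alpha_0$ converge to those of the cycle with a uniform phase. By Lemma A.1(ii), $X_t/\alpha_0$ is bounded in $L^4$, so first and second moments converge too. The limiting process has mean $x^*/3$. Its product moment at lag $h$ is $(x^*)^2/3$ if $3\mid h$, and $0$ otherwise. The stated limits follow. ∎

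**Example 5.1.** For $\phi(z)=(1+bz)^3$ and $q=0$, letting first $N\to\infty$ and then $b\to1$ gives the following values.

| | Mean$/\alpha_0$ | Variance$/\alpha_0^2$ | $\rho(1)$ | $\rho(2)$ | $\rho(3)$ |
|---|---|---|---|---|---|
| Softplus model | $1/6$ | $1/18$ | $-1/2$ | $-1/2$ | $1$ |
| Linear formulae | $1/8$ | $0$ | $-1$ | $1$ | $-1$ |

The model with $\phi(z)=(1+bz^8)^3$ and $q=0$ consists of eight independent interleaved copies of this process. For $b$ near $1$ and large $N$, its ACF at lag $24$ is close to $1$, while the linear formula is close to $-1$. Read as an hourly series, it repeats a daily pattern, although it has no seasonal covariate, unit root or hidden layer.

## 6. Conclusion

For causal softplus NB-INGARCH models with a large intercept and a large size parameter, the linear moment formulae are exponentially accurate up to order two, and at any order under (M). From order three onwards, causality and the usual stationarity condition are not enough. At order three, under (S), inequality (4.1) decides whether the formulae hold from all starting values. On an open part of the remaining region, the stationary process itself becomes seasonal.

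Our constants are not optimized, so the theorems do not certify the accuracy at a particular small value of $n$. We have also not determined, for every coefficient vector that violates (4.1), which regime carries the stationary law.

## References

Andrews, D. K. and Balakrishna, N. (2025). Softplus and neural architectures for enhanced negative binomial INGARCH modeling. arXiv:2501.10655.

Chernov, N. and Markarian, R. (2006). *Chaotic Billiards*. American Mathematical Society.

Costa, M., Maillard, P., and Muraro, A. (2024a). (Almost) complete characterization of stability of a discrete-time Hawkes process with inhibition and memory of length two. *Journal of Applied Probability*. arXiv:2305.08498.

Costa, M., Maillard, P., and Muraro, A. (2024b). Stability of discrete-time Hawkes process with inhibition: towards a general condition. arXiv:2409.01660.

Doukhan, P. and Neumann, M. H. (2019). Absolute regularity of semi-contractive GARCH-type processes. *Journal of Applied Probability*, 56:91–115.

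Ferland, R., Latour, A., and Oraichi, D. (2006). Integer-valued GARCH process. *Journal of Time Series Analysis*, 27:923–942.

Freidlin, M. I. and Wentzell, A. D. (2012). *Random Perturbations of Dynamical Systems*, 3rd edition. Springer.

Heath, W. P., Carrasco, J., and de la Sen, M. (2015). Second-order counterexamples to the discrete-time Kalman conjecture. *Automatica*, 60:140–144.

Jury, E. I. (1964). *Theory and Application of the z-Transform Method*. Wiley.

Kharitenko, A. (2026). Existence of stable Lur'e systems for which the O'Shea–Zames–Falb stability test fails. arXiv:2607.23599.

Lu, Y. and Zhu, F. (2026). Stationary unit roots and inference in softplus INGARCH models. arXiv:2610.19421.

O'Shea, R. and Younis, M. (1967). A frequency-time domain stability criterion for sampled-data systems. *IEEE Transactions on Automatic Control*, 12:719–724.

Seiler, P. and Carrasco, J. (2020). Construction of periodic counterexamples to the discrete-time Kalman conjecture. arXiv:2009.02468.

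Vahedi Noori, S., Hu, B., Dullerud, G., and Seiler, P. (2024). Stability and performance analysis of discrete-time ReLU recurrent neural networks. arXiv:2405.05236.

Weiß, C. H., Zhu, F., and Hoshiyar, A. (2022). Softplus INGARCH models. *Statistica Sinica*, 32:1099–1120.

Willems, J. C. and Brockett, R. W. (1968). Some new rearrangement inequalities having application in stability analysis. *IEEE Transactions on Automatic Control*, 13:539–549.

Zames, G. and Falb, P. L. (1968). Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 6:89–108.

Zhang, J., Carrasco, J., and Heath, W. P. (2020). Duality bounds for discrete-time Zames–Falb multipliers. arXiv:2008.11975.

Zhu, F. (2011). A negative binomial integer-valued GARCH model. *Journal of Time Series Analysis*, 32:54–67.

## Appendix A. Some standard bounds

**Lemma A.1.** *Let $P_\lambda$ be the negative binomial law with mean $\lambda\ge0$ and size $n\in(0,\infty]$. Let $X\sim P_\lambda$, $Y=(X-\lambda)/(\lambda+\alpha_0)$ and $N=\min(\alpha_0,n)$. Write $KL$ for the Kullback–Leibler divergence.*

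*(i) $E\exp(vY)\le\exp(4v^2/N)$ for $|v|\le N/4$.*

*(ii) $\|Y\|_s\le4\sqrt{s/N}$ for $1\le s\le N$. Hence, in the model, $\|e_t\|_s\le4\sqrt{s/N}\,\|\lambda_t+\alpha_0\|_s$.*

*(iii) If $\lambda,\lambda'\ge a\alpha_0$ with $0<a\le1$, then $KL(P_{\lambda'}\|P_\lambda)\le N(\lambda'-\lambda)^2/(2a^2\alpha_0^2)$.*

*(iv) For any laws $P,Q$ and any event $A$ with $Q(A)\ge1/2$, we have $P(A)\ge\frac14\exp\{-2KL(Q\|P)\}$.*

*Proof.* (i) Put $u=v/(\lambda+\alpha_0)$. Then $|u|\le1/4$, $|\exp(u)-1|\le2|u|$ and $\lambda|\exp(u)-1|/n\le1/2$. Since $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$,

$$\ln E\exp(vY)=-n\ln\Big(1-\frac{\lambda(\exp(u)-1)}n\Big)-\lambda u\le\Big(\lambda+\frac{4\lambda^2}n\Big)u^2\le\frac{4v^2}N.$$

The Poisson case follows by letting $n\to\infty$.

(ii) Use $|y|^s\le(s/v)^s\exp(-s)\{\exp(vy)+\exp(-vy)\}$ with $v=\sqrt{sN}/4$. By (i), $\|Y\|_s\le8\exp(-3/4)\sqrt{s/N}\le4\sqrt{s/N}$. The second statement follows by conditioning on $\mathscr F_{t-1}$.

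(iii) We have $\partial_u\ln P_u(\{x\})=(x-u)/(u+u^2/n)$, so

$$KL(P_{\lambda'}\|P_\lambda)=\int_\lambda^{\lambda'}\frac{\lambda'-u}{u+u^2/n}\,du.$$

The denominator is at least $a^2\alpha_0^2/N$ on the range of integration.

(iv) Restricting both laws to $\{A,A^c\}$ gives $KL(Q\|P)\ge Q(A)\ln(1/P(A))-\ln2$, and the bound follows. ∎
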